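# Taxing Subnetworks Beyond Parallel Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Wardrop's traffic model when taxes may be charged only on a given subset of the edges, and the goal is an equilibrium of minimum total latency. Hoefer, Olbrich, and Skopalik solved this problem for parallel links with linear latencies and proved it NP-hard for two commodities. We give a fully polynomial-time approximation scheme (FPTAS) for networks of bounded treewidth in which all commodities share a source and the latencies are polynomials with non-negative coefficients. For linear latencies and a common source, we classify all minor-closed classes of networks. Unless P = NP, optimal taxes are computable in polynomial time if and only if the 2-connected components have bounded size, and an FPTAS exists if and only if the treewidth is bounded. The lower bounds hold for a single commodity.

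## 1 Introduction

Selfish users ignore the delay they cause to others, and taxes are the classical remedy. If every edge can be taxed, marginal cost pricing turns a flow of minimum total latency into an equilibrium [3]. An operator who controls only some edges faces a non-convex problem instead. Hoefer, Olbrich, and Skopalik [12] proved two results about it, both for linear latencies: it is NP-hard for two commodities, and it is solvable in polynomial time on parallel links. We strengthen both results and determine how far the tractability of parallel links extends.

Our main algorithm (Sect. 5) applies to any number of commodities with a common source and to polynomial latencies with non-negative coefficients. On an instance $I$ of treewidth $w$, it runs in time $(|I|/\varepsilon)^{O(w)}$. It returns taxes under which *every* equilibrium costs at most $1+\varepsilon$ times the best equilibrium under the best taxes. In particular, it is an FPTAS for such instances on series-parallel networks. Rounded flows are not equilibria, and when taxes are large, small relative errors in them could be expensive. We therefore make all rounding errors relative to latencies rather than taxes, and then remove their effect by a small uniform discount on the taxes.

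Sect. 3 gives matching lower bounds for one commodity and linear latencies. The problem is NP-hard on two very simple families of series-parallel networks. It has no FPTAS on planar networks unless P = NP. Under the Exponential Time Hypothesis (ETH), the exponent of $1/\varepsilon$ must grow linearly with $w$. Sect. 4 gives an exact algorithm for linear latencies and a common source when all 2-connected components are small. Together these results classify all minor-closed classes (Sect. 6). Our algorithms do not cover arbitrary source-sink pairs, and our lower bounds do not exclude a PTAS on planar networks.

**Related Work** The model is due to Wardrop [24], and the inefficiency of its equilibria was bounded by Roughgarden and Tardos [21]. Verhoef [23] gave a heuristic for taxing a subset of the edges. The algorithm of [12] has been extended to upper bounds on the taxes by Bonifaci et al. [5], to certain non-linear latencies by Harks et al. [11], and to heterogeneous users by Jelinek et al. [15]. All three extensions concern parallel links. Jelinek et al. also prove single-commodity NP-hardness for heterogeneous users. We know of no earlier guarantee better than the price of anarchy for general series-parallel networks.

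Related problems are hard to approximate in single-commodity networks of unrestricted topology. Examples are edge removal [20], minimizing latency plus taxes [6], and investing in edges [4]. For the last problem, Bhaskar et al. [4] obtain an FPTAS on series-parallel networks by discretizing flows and investments. Basu et al. [2] minimize the number of taxed edges needed to enforce the social optimum on series-parallel networks.

We use several known ideas. Edges with two separated optimal states, and the enumeration of candidate supports, appear in [12]. Bonifaci et al. [5] characterize inducible flows and solve a family of convex programs. Discounting to repair approximate incentive constraints is known from pricing and contract design [1, 10]. Geometric rounding along tree decompositions was developed by Lampis [18]. Our removal of crossings in all-or-nothing flows is taken from [8, 14].

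## 2 Preliminaries

An instance consists of a loopless directed multigraph $G=(V,E)$ with $n$ vertices and $m$ edges, a partition of $E$ into *taxable* edges $T$ and *non-taxable* edges $N$, a source $s$, and rational demands $d_v\ge0$ from $s$ to the vertices $v\ne s$, not all zero. It has a *single commodity* if only one demand is positive. We may assume that every vertex is reachable from $s$ and that no edge enters $s$.

Each latency function $\ell_e$ is a polynomial of degree at most $p$, where $p\ge1$, given by its $p+1$ non-negative rational coefficients. Thus
$$\ell_e(cx)\le c^p\,\ell_e(x)\qquad\text{for } c\ge1,\ x\ge 0. \tag{1}$$
A latency is *linear* if $\ell_e(x)=a_ex+b_e$. Treewidth, planarity, and blocks (maximal connected subgraphs without a cut vertex) refer to the *underlying graph*, in which directions and multiplicities are ignored.

A *feasible flow* $f=(f_e)_{e\in E}$ routes each demand along simple paths. It satisfies *conservation*: at each $v\neq s$, inflow minus outflow equals $d_v$. Conversely, every non-negative vector with acyclic support that satisfies conservation is feasible. The *cost* of $f$ is $C(f)=\sum_e f_e\ell_e(f_e)$.

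*Taxes* are numbers $\tau_e\ge 0$ with $\tau_e=0$ on $N$. A feasible flow $f$ is an *equilibrium* for $\tau$ if it uses only shortest paths with respect to $\ell_e(f_e)+\tau_e$. Equilibria exist and are the minimizers of $\sum_e\int_0^{f_e}(\ell_e(x)+\tau_e)\,dx$ [3]. By definition, an equilibrium $f$ satisfies
$$\sum_e(\ell_e(f_e)+\tau_e)(f_e-g_e)\le0\qquad\text{for all feasible } g. \tag{2}$$

**Definition 1** *A flow is* inducible *if it is an equilibrium for some taxes. Let $\mathrm{OPT}$ be the infimum of the costs of inducible flows. Taxes are* optimal *if they have an equilibrium of cost $\mathrm{OPT}$, and* $(1+\varepsilon)$-approximate *if they have one of cost at most $(1+\varepsilon)\mathrm{OPT}$.*

For a *potential* $\pi\in\mathbb R^V$ and an edge $e=(u,v)$, write $\Delta_e=\pi_v-\pi_u$. The following characterization is standard (cf. [5]).

**Lemma 1** *For every inducible flow $f$ there is a potential with*
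$$\Delta_e\ge\ell_e(f_e)\ \text{ if } f_e>0,\qquad \Delta_e\le \ell_e(f_e)\ \text{ if } e\in N. \tag{3}$$
*Conversely, let $f\ge0$ satisfy conservation and (3). Cancelling its cycles preserves (3) and the cost, and yields an equilibrium for the taxes $\tau_e=\max\{0,\Delta_e-\ell_e(f_e)\}$.*

*Proof.* For the first part, let $\pi$ be the distance from $s$ with respect to latency plus tax. For the second, the $\Delta_e$ sum to zero around a flow-carrying cycle, so (3) forces all latencies on the cycle to vanish. Cancelling the cycle therefore changes no latency. Afterwards $\ell_e(f_e)+\tau_e\ge\Delta_e$ on all edges, with equality on the used ones. Hence every used path is shortest. □

## 3 Hardness for Single-Commodity Networks

All networks in this section are acyclic, with one commodity and linear latencies. In each of them, the flows on edges of positive slope determine all other flows. Hence the equilibrium for given rational taxes is unique. Its cost can be computed exactly, because convex quadratic programs are solvable in polynomial time [17].

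We begin with a gadget whose cost touches a line at two prescribed flow values. For integers $0<A<B$, an *$(A,B)$-switch* consists of two parallel non-taxable links with latencies
$$\frac xA\qquad\text{and}\qquad\frac{Ax+2B(B-A)}{B^2-A^2}.$$

**Lemma 2** *If a total flow $x$ crosses an $(A,B)$-switch in equilibrium, its cost there is $2x-A+P(x)$, where*
$$P(x)=A\cdot\min\{(x/A-1)^2,\ (x/B-1)^2\}.$$

*Proof.* At common latency $\lambda$, the links together carry $\max\{A\lambda,\ (B^2\lambda-2B(B-A))/A\}$. Inverting gives
$$\lambda(x)=\min\{x/A,\ (Ax+2B(B-A))/B^2\}.$$
Multiplying by $x$ yields the claim. □

An instance of ALL-OR-NOTHING FLOW is a connected acyclic multigraph $H$ with $q$ arcs, each on an $s$-$t$ path, together with positive integer capacities $c_a$ and a positive integer $F$. It asks for an $s$-$t$ flow of value $F$ in which every arc $a$ carries $0$ or $c_a$. Put $W=F+q+\max_a c_a$.

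**Lemma 3** *From such an instance one can construct in polynomial time a taxing instance and a number $C^*\le 2W^2$ such that $\mathrm{OPT}=C^*$ for YES instances and $\mathrm{OPT}\ge C^*+W^{-4}$ for NO instances. The underlying graph arises from $H$ by subdividing every arc once.*

*Proof.* Choose one $s$-$t$ path through each arc, and let $A_a$ be the number of chosen paths containing $a$. Then $(A_a)$ is an $s$-$t$ flow of value $q$ with $1\le A_a\le q$. Put $B_a=A_a+c_a\le W$. Number the vertices in topological order as $r(v)=0,1,\dots$, so that $r(s)=0$ and $r(t)\le q$.

Replace each arc $a=(u,v)$ by a taxable edge $(u,z_a)$ of constant latency $2(r(v)-r(u)-1)$, followed by an $(A_a,B_a)$-switch from $z_a$ to $v$. The demand is $d=F+q$.

An inducible flow defines an $s$-$t$ flow $x$ of value $d$ in $H$. By Lemma 2, its cost is
$$\sum_{a=(u,v)}\big(2(r(v)-r(u))x_a-A_a+P_a(x_a)\big)=C^*+\sum_aP_a(x_a),$$
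where $C^*=2d\,r(t)-\sum_aA_a\le2W^2$.

Conversely, every $s$-$t$ flow $x$ of value $d$ in $H$ arises in this way. Split $x_a$ in equilibrium within its switch, at latency $\lambda_a$. For $Z\ge 2+\max_a\lambda_a$, set $\pi_v=Zr(v)$ on the vertices of $H$, and $\pi_{z_a}=\pi_v-\lambda_a$ for $a=(u,v)$. This satisfies (3).

If $y$ is an all-or-nothing flow of value $F$, then $x_a=A_a+y_a$ makes every $P_a$ vanish, so $\mathrm{OPT}=C^*$.

Now suppose that every $x_a$ has distance less than $1/q$ from $\{A_a,B_a\}$. Rounding to these values changes each vertex balance by less than $1$. The balances are integers before and after, so they do not change. Subtracting $(A_a)$ then gives an all-or-nothing flow of value $F$. In a NO instance, some $x_a$ therefore has distance at least $1/q$ from $\{A_a,B_a\}$, and $P_a(x_a)\ge (qB_a)^{-2}\ge W^{-4}$. □

In particular, $(1+\varepsilon)$-approximate taxes with $\varepsilon=1/(3W^6)$ decide the all-or-nothing instance.

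**Theorem 4** *Computing optimal taxes is NP-hard for one commodity and linear latencies on each of the following families of series-parallel networks:*

*(a) those whose underlying graph is $K_{2,k}$ for some $k$;*

*(b) those whose underlying graph is a cycle.*

*Proof.* (a) If $H$ consists of $k$ parallel arcs, ALL-OR-NOTHING FLOW is SUBSET SUM. Lemma 3 produces the underlying graph $K_{2,k}$.

(b) Take a PARTITION instance with $k\ge2$ positive numbers $\omega_i$, scaled to sum to $1$. Build a chain $s=v_0,v_1,\dots,v_k=t$. Stage $i$ leads from $v_{i-1}$ to $v_i$ and consists of a taxable link of latency $\omega_ix$ and a non-taxable link of constant latency $8\omega_i$. Add a non-taxable edge $(s,t)$ of latency $x+1$, and set the demand to $12$. We show that an inducible flow of cost at most $76$ exists exactly for YES instances.

Consider an inducible flow that sends $y$ along the chain. Let $J$ be the set of stages whose constant link is used, and let $\theta=\sum_{i\in J}\omega_i$. Applying (3) to the chain and to the edge $(s,t)$ gives
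$$8\theta+(1-\theta)y\le 13-y,$$
which also holds trivially if $y=0$. This forces $y<8$. With $z=8-y>0$ it reads $\theta\le2-3/z$.

A stage outside $J$ costs $\omega_iy^2$. A stage in $J$ with flow $x$ on its taxable link costs
$$\omega_i(x^2+8(y-x))\ge\omega_i(8y-16)=\omega_i(y^2-(y-4)^2).$$
Therefore
$$\begin{aligned}C&\ge y^2-\theta(y-4)^2+(12-y)(13-y)\\&\ge(8-z)^2-(2-3/z)(4-z)^2+(4+z)(5+z)\\&=28+12z+48/z\ \ge\ 76.\end{aligned}$$
Equality requires $z=2$, and then $\theta=1/2$.

Conversely, let $J$ have weight $1/2$. Charge $4\omega_i$ in the stages $i\in J$ and nothing elsewhere. Send $6$ units along the chain and $6$ directly. In the stages of $J$, put $4$ units on the taxable link and $2$ on the constant link. In the other stages, use only the taxable link. All used paths have latency plus tax $7$, and no path is cheaper. The cost is $16+18+42=76$. □

**Theorem 5** *Consider instances with one commodity and linear latencies.*

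*(a) Unless P = NP, there is no FPTAS on planar acyclic networks.*

*(b) Under ETH there is a constant $\kappa>0$ such that, for every fixed $w\ge3$, no algorithm computes $(1+\varepsilon)$-approximate taxes on networks of treewidth at most $w$ in time $\mathrm{poly}(|I|)\cdot(1/\varepsilon)^{\kappa w}$.*

*Proof.* We reduce from EXACT COVER with elements $1,\dots,k$ and non-empty sets $S_i$, where each element lies in at least one and at most three sets. This is monotone 1-in-3-SAT, with constraints as elements and variables as sets. The standard reduction from 3-SAT (cf. [22]) has linear size. So the problem is NP-hard, and by the sparsification lemma [13], ETH excludes time $O(2^{\delta k})$ for some $\delta>0$.

Partition the elements into groups, and give element $j$ a positive integer weight $\omega_j$. The graph $H$ has vertices $s$ and $t$, a vertex $v_i$ for each set, and a vertex for each group. Its arcs are:

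- $(s,v_i)$, of capacity $\sum_{j\in S_i}\omega_j$;
- for each $j\in S_i$, an arc of capacity $\omega_j$ from $v_i$ to the group of $j$;
- an arc from each group to $t$, whose capacity is the weight of the group.

Let $F=\sum_j\omega_j$. An all-or-nothing flow of value $F$ fills every arc into $t$, and at each $v_i$ it fills either all arcs or none. It thus corresponds to a subfamily that covers, in each group and counted with multiplicity, exactly the weight of the group.

(a) Use singleton groups and $\omega_j=j$. Then the subfamilies above are the exact covers. Draw $s$, the set vertices, the group vertices, and $t$ in four columns. The middle arcs leave in lexicographic order of $(i,j)$ and must arrive in lexicographic order of $(j,i)$. Realize this permutation by exchanging adjacent arcs that are out of order. There are $O(k^2)$ crossings, and arcs with the same $j$ never cross.

Following [8, 14], replace each crossing by a vertex. The two capacities $j\neq j'$ meeting there give four distinct sums $0,j,j',j+j'$. Conservation therefore forces both halves of each arc to carry the same flow. The resulting instance is equivalent, planar, and acyclic, and $W$ is polynomial in $k$. By Lemma 3, an FPTAS would decide it in polynomial time.

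(b) Use at most $w-2$ groups of size at most $b=\lceil k/(w-2)\rceil\le 3k/w+1$, with weights $1,4,16,\dots$ within each group. No element is covered more than three times. By uniqueness of base-4 representations, the subfamilies above are again the exact covers.

Apply Lemma 3. Deleting $s$ and the group vertices from the resulting underlying graph leaves a forest, so the treewidth is at most $w$. Moreover $W\le\mathrm{poly}(k)\,4^b$, so
$$1/\varepsilon=3W^6\le\mathrm{poly}(k)\,2^{36k/w}.$$
The assumed algorithm would solve EXACT COVER in time $\mathrm{poly}(k)\,2^{36\kappa k}$. This contradicts ETH for $\kappa<\delta/36$. □

## 4 Small Blocks with Linear Latency Functions

Both families in Theorem 4 have large blocks. If the blocks are small, the candidate support sets of [12] extend from one pair of vertices to all pairs. Parallel links are the case of a single block with two vertices.

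**Theorem 6** *For a common source and linear latencies, rational optimal taxes exist. If every block has at most $q$ vertices, they can be computed in time $(m+1)^{q^2}\mathrm{poly}(|I|)$.*

*Proof.* All simple paths from $s$ to a given sink traverse the same blocks, and they enter and leave each block at the same vertices. The entry vertex of a block does not depend on the sink. So each block is a common-source instance with fixed demands. A flow is an equilibrium exactly when it is one in every block, and the costs add up. We may thus assume $n\le q$.

For each ordered pair $(u,v)$, sort the edges from $u$ to $v$ by their offsets $b_e$. A *candidate support set* $S$ is a union of one prefix of each list. There are at most $(m+1)^{q^2}$ such sets. For each of them, minimize $C(f)$ over all $(f,\pi)$ such that $f\ge0$ satisfies conservation and
$$f_e=0\ \ (e\notin S),\qquad\Delta_e\ge a_ef_e+b_e\ \ (e\in S),\qquad\Delta_e\le a_ef_e+b_e\ \ (e\in N).$$
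This convex quadratic program is bounded below. If it is feasible, a rational optimum can be found in polynomial time [17].

Every feasible solution satisfies (3). Conversely, an inducible flow and its potential are feasible for the candidate set $S=\{e:b_e\le\Delta_e\}$. By Lemma 1, the best solution over all $S$ yields optimal taxes. □

## 5 Bounded Treewidth with Polynomial Latency Functions

We now derive the approximation scheme. Let $D$ be the total demand. Replacing $d_v$ by $d_v/D$ and $\ell_e(x)$ by $\ell_e(Dx)$, we may assume $D=1$. Every feasible flow then has $f_e\le1$.

We first need a lower bound on the cost. For each $v$ with $d_v>0$, multiply $d_v/m$ by the length of a shortest $s$-$v$ path with respect to $\ell_e(d_v/m)$. Let $C_0$ be the largest of these products.

In any feasible flow, the edges carrying at least $d_v/m$ contain an $s$-$v$ path, since otherwise some cut would carry less than $d_v$. Hence every feasible flow costs at least $C_0$. If $C_0=0$, every sink has a path whose latency is identically zero, and without taxes every equilibrium has cost zero. So assume $C_0>0$. For $0<\varepsilon\le1$, where we may take $1/\varepsilon$ to be an integer, put
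$$\rho=\frac{\varepsilon}{10(p+1)},\qquad\alpha=\rho^2,\qquad\gamma=\frac{\alpha C_0}{2m}.$$

### 5.1 Near-Equilibria and Discounted Taxes

**Definition 2** *A feasible flow $g$ and a potential $\pi$ form a* near-equilibrium *if*
$$\Delta_e\ge(1-\alpha)\ell_e(g_e)-\gamma\ \text{ if } g_e>0,\qquad\Delta_e\le(1+\alpha)\ell_e(g_e)+\gamma\ \text{ if } e\in N.$$

The flow $g$ need not be inducible. However, slightly discounted taxes induce flows that cost hardly more than $g$, no matter how large the taxes are.

**Lemma 7** *Let $(g,\pi)$ be a near-equilibrium. Put $\tau_e=\max\{0,\Delta_e-\ell_e(g_e)\}$ on $T$ and $\tau_e=0$ on $N$. Then every equilibrium $h$ for the taxes $(1-\rho)\tau$ satisfies*
$$(1-(p+1)\rho)\,C(h)\le(1+3\rho)\,C(g).$$

*Proof.* Let $c_e=\ell_e(g_e)+\tau_e-\Delta_e$. Then $c_e\ge-(\alpha\ell_e(g_e)+\gamma)$ on all edges, and $c_e\le\alpha\ell_e(g_e)+\gamma$ if $g_e>0$. By conservation, $\sum_e\Delta_e(g_e-h_e)=0$. Hence
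$$\begin{aligned}\sum_e(\ell_e(g_e)+\tau_e)(g_e-h_e)&=\sum_ec_e(g_e-h_e)\\&\le\sum_e(\alpha\ell_e(g_e)+\gamma)(g_e+h_e)\\&\le\alpha\,(3C(g)+C(h)).\end{aligned}$$
The last step uses $\ell_e(g_e)h_e\le\ell_e(g_e)g_e+\ell_e(h_e)h_e$ and $2m\gamma\le\alpha C(g)$.

Multiply this inequality by $1-\rho$, and add (2) for the equilibrium $h$ and the taxes $(1-\rho)\tau$. The taxes cancel, leaving
$$\sum_e\big(\ell_e(h_e)-(1-\rho)\ell_e(g_e)\big)(h_e-g_e)\le\rho^2(3C(g)+C(h)). \tag{4}$$

We claim that for every latency $\ell$ and all $x,y\ge0$,
$$\big(\ell(x)-(1-\rho)\ell(y)\big)(x-y)\ge\rho\big((1-p\rho)\,x\ell(x)-y\ell(y)\big). \tag{5}$$
The left side minus the right side equals
$$(\ell(x)-\ell(y))\big((1-\rho)x-y\big)+p\rho^2x\ell(x).$$
The first product can be negative only if $(1-\rho)x<y<x$. In that case (1) gives $\ell(y)\ge(1-\rho)^p\ell(x)\ge(1-p\rho)\ell(x)$. So its two factors have absolute values at most $p\rho\,\ell(x)$ and $\rho x$. This proves (5).

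Apply (5) with $x=h_e$ and $y=g_e$, sum over the edges, and use (4). Dividing by $\rho$ gives
$$(1-p\rho)C(h)-C(g)\le\rho(3C(g)+C(h)).\qquad\square$$

### 5.2 Problem Discretization

It remains to find a cheap near-equilibrium. Flows and potential differences may range over exponentially many scales, so we store both only up to a relative error.

Let the treewidth be $w$. A tree decomposition of width at most $2w+1$ can be found in time $2^{O(w)}n$ [16]. By the usual transformations [7], we may assume that it is rooted, has polynomially many nodes $z$ with bags $V_z$, and has these properties:

- Each node has at most two children, and the root bag is empty.
- Each bag has at most one vertex outside its parent's bag.
- Each edge is *assigned* to one node whose bag contains both its ends, and no node receives two edges.

Let $\nu$ be the number of nodes, and let $\mathrm{top}(v)$ be the highest node whose bag contains $v$.

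Choose an integer $M\ge1$ that bounds all $\ell_e(1)$ and $\ell_e'(1)$. Choose an integer $Q\ge2(M+n)/\gamma$ such that all $Qd_v$ are integers. Both can be taken of polynomial bit length. Put
$$K=n(2\nu+1),\qquad\beta=1+\frac{\alpha}{2(p+1)(K+1)},$$
$$R=\{0\}\cup\{\beta^j/Q:\ j=0,1,\dots,\ \ \beta^j/Q\le n(M+1)\}.$$
Then $\beta^{(p+1)(K+1)}\le e^{\alpha/2}\le1+\alpha$. The size of $R$ and the bit lengths of its elements are polynomial in $|I|$ and $1/\varepsilon$.

For $a,b\ge0$, write $a\sim_jb$ if $a\le\beta^jb$ and $b\le\beta^ja$. This relation is preserved by sums, and the indices add under composition.

**Definition 3** *A* label *of a node $z$ consists of:*

- *an injective function $\pi^z$ on $V_z$ with minimum $0$, whose consecutive values differ by elements of $R$;*
- *numbers $I^z_v,O^z_v\in R$ for each $v\in V_z$;*
- *a number $x_e\in R$, if an edge $e$ is assigned to $z$.*

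*A labelling of all nodes has* value $\sum_ex_e\ell_e(x_e)$. *It is* consistent *if the following hold at every node $z$.*

**(L1)** *For each child $y$, the functions $\pi^y$ and $\pi^z$ order $V_y\cap V_z$ in the same way, and $|\pi^y_u-\pi^y_v|\sim_1|\pi^z_u-\pi^z_v|$ for all $u,v\in V_y\cap V_z$.*

**(L2)** *For $v\in V_z$, add up $I^y_v$ over the children $y$ with $v\in V_y$, and add $x_e$ if an edge $e$ assigned to $z$ enters $v$. This sum is $\sim_1I^z_v$. The same holds for $O$ and leaving edges.*

**(L3)** *If $z=\mathrm{top}(v)$ and $v\ne s$, then $I_v^z\sim_1O^z_v+d_v$.*

**(L4)** *Let $e=(u,v)$ be assigned to $z$, and put $\Delta^z_e=\pi^z_v-\pi^z_u$. If $x_e>0$, then $\Delta_e^z>0$ and $\beta\Delta^z_e\ge\ell_e(x_e)-\gamma/2$. If $e\in N$, then $\Delta^z_e\le\beta^p\ell_e(x_e)+\gamma/2$.*

**Lemma 8** *For every inducible flow $f$ there is a consistent labelling of value at most $(1+\alpha)C(f)$.*

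*Proof.* By Lemma 1, assume that $f$ is acyclic and satisfies (3) with a potential $\pi$. By integrality of network flows, there is a vector $f'$ that satisfies conservation and has $Qf'_e\in\{\lfloor Qf_e\rfloor,\lceil Qf_e\rceil\}$. Its support lies in that of $f$, so it is acyclic and feasible. On $[0,1]$, the derivatives of $\ell_e(x)$ and $x\ell_e(x)$ are at most $M$ and $2M$. Hence
$$|\ell_e(f'_e)-\ell_e(f_e)|\le M/Q,\qquad C(f')\le C(f)+2mM/Q\le(1+\alpha)C(f).$$

Sort the vertices by $\pi$, breaking ties by a topological order of the support of $f$. Replace each gap $\delta$ between consecutive vertices by $\min\{\delta,M\}+1/Q$. This defines a potential $\pi'$ with edge differences $\Delta'_e$.

An edge with $f'_e>0$ points forward in this order. So $\Delta'_e>0$ and
$$\Delta'_e\ge\min\{\Delta_e,M\}\ge\ell_e(f_e)\ge\ell_e(f'_e)-\gamma/2.$$
An edge $e\in N$ either points backward, so that $\Delta'_e<0$, or satisfies
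$$\Delta'_e\le\Delta_e+n/Q\le\ell_e(f'_e)+\gamma/2.$$

Define the labels by rounding the following quantities down to $R$:

- for $\pi^z$, the gaps of $\pi'$ between consecutive vertices of $V_z$;
- for $I^z_v$ and $O^z_v$, the total of $f'$ on the edges entering and leaving $v$ that are assigned within the subtree of $z$;
- for $x_e$, the value $f'_e$.

Each quantity is zero or lies in $[1/Q,n(M+1)]$, so rounding loses a factor of at most $\beta$. In each relation of (L1)–(L3), both sides lie in $[a/\beta,a]$ for the same unrounded quantity $a$. Thus these conditions hold. Condition (L4) follows from the bounds on $\Delta'_e$, from $x_e\le f'_e\le\beta x_e$, and from (1). The value is at most $C(f')$. □

**Lemma 9** *From a consistent labelling of value $X$, one can compute in polynomial time a near-equilibrium $(g,\pi)$ with $C(g)\le(1+\alpha)X$.*

*Proof.* We construct $\pi$ from the root downwards. The invariant at a node $z$ of depth $j$ is that $\pi$ orders $V_z$ as $\pi^z$ does, and that $|\pi_u-\pi_v|\sim_j|\pi^z_u-\pi^z_v|$ for all $u,v\in V_z$.

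For a child $y$, (L1) gives the invariant with index $j+1$ on $V_y\cap V_z$. There is at most one vertex $v\in V_y\setminus V_z$. It has no potential yet, because $y=\mathrm{top}(v)$. We place it as follows.

- If $v$ has two neighbours in the order given by $\pi^y$, let $\pi_v$ divide the interval between their potentials in the same ratio as under $\pi^y$.
- If it has one neighbour, copy the signed gap to that neighbour from $\pi^y$.
- If $V_y=\{v\}$, put $\pi_v=0$.

All consecutive gaps in $V_y$ now satisfy the invariant, and so do their sums. In the end, for an edge $e$ assigned to $z$, the differences $\Delta_e$ and $\Delta^z_e$ have the same sign and satisfy $|\Delta_e|\sim_K|\Delta^z_e|$. By (L4), $\pi$ strictly increases along every edge with $x_e>0$.

Next we construct $g$. Let $X^{\rm in}_v$ and $X^{\rm out}_v$ be the sums of $x_e$ over the edges entering and leaving $v$. All these edges are assigned within the subtree of $z=\mathrm{top}(v)$. Induction on (L2) gives $I^z_v\sim_\nu X^{\rm in}_v$ and $O^z_v\sim_\nu X_v^{\rm out}$. With (L3), we obtain
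$$X^{\rm in}_v\sim_{2\nu+1}X^{\rm out}_v+d_v\qquad(v\ne s). \tag{6}$$

Set $g_e=0$ wherever $x_e=0$, and process the vertices $v\ne s$ in order of decreasing potential. When $v$ is reached, $g$ is known on all edges leaving $v$. Call its total there $g^{\rm out}_v$. If $X^{\rm in}_v=0$, then (6) shows that conservation already holds at $v$. Otherwise, set
$$g_e=x_e\cdot\frac{g^{\rm out}_v+d_v}{X^{\rm in}_v}$$
on the edges entering $v$, which establishes conservation.

By (6) and induction, after $i$ vertices all defined values satisfy $g_e\sim_{i(2\nu+1)}x_e$. So $g$ is an acyclic feasible flow with $g_e\sim_Kx_e$. By (1), $\ell_e(g_e)\sim_{pK}\ell_e(x_e)$, and therefore $C(g)\le\beta^{(p+1)K}X\le(1+\alpha)X$.

If $g_e>0$, then (L4) gives
$$\Delta_e\ge\beta^{-K-1}\big(\ell_e(x_e)-\gamma/2\big)\ge\beta^{-K-1-pK}\ell_e(g_e)-\gamma\ge(1-\alpha)\ell_e(g_e)-\gamma.$$
If $e\in N$ and $\Delta_e>0$, it gives
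$$\Delta_e\le\beta^K\big(\beta^p\ell_e(x_e)+\gamma/2\big)\le\beta^{K+p+pK}\ell_e(g_e)+\gamma\le(1+\alpha)\ell_e(g_e)+\gamma.$$
For $e\in N$ with $\Delta_e\le0$ there is nothing to check. Thus $(g,\pi)$ is a near-equilibrium.

Each computed number is an affine combination of earlier ones, with coefficients of polynomial bit length determined by the labels and demands. The product of all their denominators is a common denominator, so all bit lengths remain polynomial. □

### 5.3 A Fully Polynomial-Time Approximation Scheme

**Algorithm 1** APPROXTAX$(I,\varepsilon)$

1. Normalize the demands and compute $C_0$. If $C_0=0$, return zero taxes.
2. Compute the tree decomposition and the set $R$.
3. Find a consistent labelling of minimum value.
4. Convert it into a near-equilibrium $(g,\pi)$ by Lemma 9.
5. Return the tax $(1-\rho)\max\{0,\Delta_e-\ell_e(g_e)\}$ for each $e\in T$.

**Theorem 10** *Let $I$ be an instance of treewidth $w$ with a common source, whose latencies are polynomials with non-negative coefficients. For $0<\varepsilon\le1$, Algorithm 1 computes in time $(|I|/\varepsilon)^{O(w)}$ rational taxes under which every equilibrium has cost at most $(1+\varepsilon)\mathrm{OPT}$.*

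*Proof.* A bag has at most $2w+2$ vertices, and $|R|\ge n$. Each node therefore has $|R|^{O(w)}$ labels. Conditions (L1)–(L4) involve only a node and its at most two children, and the value is a sum over the nodes.

Step 3 is thus a dynamic program. For each node and label, we store the least value of a consistent labelling of the subtree with that label at its root. We compute it by trying all labels of the children. This takes time $(|I|/\varepsilon)^{O(w)}$, and so do the other steps.

Lemma 8 applies to every inducible flow, so the labelling found has value at most $(1+\alpha)\mathrm{OPT}$. By Lemmas 9 and 7, every equilibrium $h$ for the returned taxes satisfies
$$C(h)\le\frac{(1+3\rho)(1+\rho^2)^2}{1-(p+1)\rho}\,\mathrm{OPT}\le\frac{1+\varepsilon/5}{1-\varepsilon/10}\,\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT},$$
where we used $\rho\le\varepsilon/20$. □

## 6 Minor-Closed Classes of Networks

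Two facts from graph theory show that the preceding results leave no minor-closed class undecided. First, for every $k\ge 3$, each sufficiently large 2-connected graph contains the cycle of length $k$ or $K_{2,k}$ as a minor [9, Sect. 9.4]. Second, a minor-closed class of unbounded treewidth contains all planar graphs [19].

**Theorem 11** *Let $\mathcal G$ be a minor-closed class of simple graphs. Consider the instances with a common source and linear latencies whose underlying graph lies in $\mathcal G$.*

1. *If the blocks of the graphs in $\mathcal G$ have bounded size, optimal taxes can be computed in polynomial time.*
2. *If the blocks have unbounded size but the treewidth is bounded, computing optimal taxes is NP-hard, and there is an FPTAS.*
3. *If the treewidth is unbounded, computing optimal taxes is NP-hard, and there is no FPTAS unless P = NP.*

*The lower bounds hold for single-commodity acyclic networks.*

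*Proof.* The first case is Theorem 6. If the blocks have unbounded size, the first fact shows that $\mathcal G$ contains arbitrarily long cycles or arbitrarily large graphs $K_{2,k}$. Being minor-closed, it then contains all cycles or all $K_{2,k}$, and Theorem 4 gives NP-hardness. For bounded treewidth, Theorem 10 gives the FPTAS. For unbounded treewidth, $\mathcal G$ contains all planar graphs, so Theorems 4 and 5(a) apply. □
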